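\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\aff}{aff}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Sampling Curves for Shallow ReLU Networks of Arbitrary Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No finite set of points determines all shallow ReLU networks on $\R^d$, even at a fixed width. We ask whether finitely many curves can determine them at all widths at once. For straight lines the answer is no, however many are used.

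An arbitrarily small bending reverses the answer. Take $2d$ lines with directions in general position and perturb them generically. Then any two shallow ReLU networks, of any widths, that agree on the resulting curves agree everywhere. For $d\ge4$ this statement fails with $2d-1$ lines. With $O(d/\eta^2)$ bent lines, the jumps in slope along the curves give the path norm of every network within a factor $1\pm\eta$. With $2d+1$ bent lines, one fixed sequence of sample points separates each network with distinct hyperplanes from all others of its width after finitely many terms. The positive results rest on a linear bound for incidences between hyperplanes and points of a generic curve.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem Setup}
Let $V$ be a class of functions on $\R^d$. To recover a member of $V$ from its values on a set, one must first know that these values single it out. In this paper $d\ge2$, $\sigma(x)=\max\{x,0\}$, and $V$ is the class of shallow ReLU networks
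\begin{equation}\label{eq:net}
f(x)=\sum_{k=1}^m s_k\,\sigma(\inner{a_k,x}+b_k)+c,\qquad a_k\in\R^d,\quad s_k,b_k,c\in\R,
\end{equation}
with any finite number $m$ of neurons. We call $m$ the width. A network is \emph{irreducible} if its function cannot be written with fewer neurons.

\begin{defi}
A set $X\subseteq\R^d$ \emph{determines} $V$ if any two members of $V$ that agree on $X$ agree on $\R^d$.
\end{defi}

Xia and Xu \cite[Theorem 2.2]{XX} proved that no finite set determines $V$, or even the irreducible networks of one width $m\ge2$. Their positive result for ReLU networks passes through one-dimensional sets. Given a network whose $m$ neurons have distinct hyperplanes, they choose $md$ lines that distinguish it from every inequivalent irreducible network of width $m$ \cite[Lemma 5.1]{XX}. They then keep $2m+2$ points on each line \cite[Theorem 2.3]{XX}.

These lines depend on the network, their number grows with $m$, and the competing network must have the same width. We ask whether all three restrictions can be removed.

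\begin{question}\label{Q}
Is there a finite family of curves, fixed in advance, that determines $V$? If so, how many crossings with each hyperplane are enough?
\end{question}

The difficulty is cancellation. A curve sees the kink of a neuron only at isolated points, and three neurons whose hyperplanes pass through such a point can cancel there. They leave kinks at their other crossings, which further neurons may cancel in turn. Since the width is unbounded, the issue is whether this process can ever close up.

\subsection{Our Contribution}

\subsubsection{Straight Lines}
On straight lines it always can. Theorem \ref{th:lines} shows that no finite union of lines determines $V$, and that width $m$ already requires more than $\lfloor d/2\rfloor\log_2m$ lines.

\subsubsection{Bent Lines}
Our main result answers Question \ref{Q} positively. For a generic curve, $2d$ crossings are enough, whatever the width (Theorem \ref{th:cross}). Moreover, $2d$ slightly bent lines determine $V$ (Theorem \ref{th:bent}). For $d\ge4$ the number $2d$ is sharp in both theorems (Theorem \ref{th:sharp}). Theorem \ref{th:norm} shows that $O(d)$ bent lines also measure the path norm, with constants independent of the width. Theorem \ref{th:finite} returns to finite samples, now chosen without knowledge of the network.

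\subsection{Related Works}

\subsubsection{Identification from Samples}
For an analytic family with $q$ parameters, Sontag \cite{Sontag} showed that $2q+1$ generic samples determine the function. Extensions and applications to networks appear in \cite{Amir,GT,Probes}. These bounds grow with the width and exclude ReLU, for which \cite{Probes} obtains approximate identification instead. Stock and Gribonval \cite{SG} identify a nondegenerate shallow ReLU network from a bounded set adapted to it. Reconstruction methods such as \cite{RK} look for kinks along lines and choose further queries adaptively. We know of no earlier result in which a fixed finite family of curves serves for all widths.

\subsubsection{Generic Curves and Incidences}
Our notion of a generic curve adapts the transcendence inequality used in the model theory of generic plane curves \cite{CHKP} and Liouville functions \cite{Wilkie}. The principle that a generic object supports few coincidences also underlies the unit distance bounds for typical norms \cite{Mat,ABS}. Dvir, Garg, Oliveira and Solymosi \cite{DGOS} bound the degrees of freedom of configurations with many collinear triples by matrix scaling. Our Lemma \ref{lem:inc} is a count of a similar kind, proved by ordering the points.

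The proof of Theorem \ref{th:lines} is the classical switching construction of discrete tomography; see, for example, \cite{MPS}. The passage from few shared points to an $\ell_1$ estimate in Theorem \ref{th:norm} is modelled on the analysis of expander matrices in \cite{BGIKS}. Theorem \ref{th:sharp} uses a theorem of Sottile \cite{Sottile} in real enumerative geometry.

\section{Main Results}

For each hyperplane $H$, fix an affine function $\ell_H(x)=\inner{a_H,x}+b_H$ with zero set $H$ and $\|a_H\|_2=1$. Since $\sigma(x)-\sigma(-x)=x$, the class $V$ is a vector space containing the affine functions, and every $f\in V$ can be written as
\begin{equation}\label{eq:red}
f=p_0+\sum_{H\in\A(f)}c_H\,\sigma(\ell_H),\qquad p_0\text{ affine},\quad c_H\ne0,
\end{equation}
with $\A(f)$ a finite set of distinct hyperplanes. The function $f$ determines $\A(f)$ and the numbers $c_H$, because $c_H$ is the jump of its normal derivative across $H$. Any representation \eqref{eq:net} has at least $\#\A(f)$ neurons.

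\subsection{Straight Lines}

\begin{theorem}\label{th:lines}
Let $X$ be a union of $N\ge1$ lines in $\R^d$, and put $k=\lceil N/\lfloor d/2\rfloor\rceil$. For every $m\ge2^{k-1}$ there are two irreducible networks of width $m$ that agree on $X$ but not on $\R^d$.
\end{theorem}

This is proved in Section \ref{sec:lines}.

\subsection{Generic Curves}
A \emph{curve system} is a real analytic map $\gamma:T\to\R^d$, where $T$ is a disjoint union of $N\ge1$ open intervals. We write $\gamma_j$ for its restriction to the $j$th interval and put $\Gamma=\gamma(T)$. We say that $\gamma$ \emph{crosses} $H$ at $t\in T$ if $\ell_H\circ\gamma$ changes sign at $t$. Crossings are counted by their parameters. Throughout, $K$ is a countable subfield of $\R$.

\begin{defi}
A curve system is \emph{generic} if, for every $n$ and all distinct $t_1,\dots,t_n\in T$, the field generated by the coordinates of the points $\gamma(t_i)$ satisfies
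\begin{equation}\label{eq:gen}
\td_K K\big(\gamma(t_1),\dots,\gamma(t_n)\big)\ge(d-1)n.
\end{equation}
\end{defi}

In words, $n$ points sliding along the curves can satisfy at most $n$ independent polynomial equations over $K$. A small random perturbation makes any curve system generic.

\begin{prop}\label{prop:random}
Let $\gamma^0$ be a curve system and let $\rho>0$. Let $\xi_{j,r}$, for $1\le j\le N$ and $r\ge0$, be independent and uniform in $[-1,1]^d$. Then, almost surely, the following curve system is generic:
\begin{equation}\label{eq:random}
\gamma_j(t)=\gamma_j^0(t)+\rho\,e^{-t^2}\sum_{r\ge0}\xi_{j,r}\frac{t^r}{r!}.
\end{equation}
\end{prop}

This is proved in Section \ref{sec:random}.

\begin{theorem}\label{th:cross}
Let $\gamma$ be generic, and let $f,g\in V$ agree on $\Gamma$. Suppose that $\gamma$ crosses every hyperplane of $\A(f)\cup\A(g)$ at least $2d$ times (at least five times if $d=2$ and $\gamma$ is not injective). Then $f=g$ on $\R^d$.
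\end{theorem}

This is proved in Section \ref{sec:main}.

\begin{remark}
One connected curve can therefore determine $V$. Apply \eqref{eq:random} to $\gamma^0(t)=t(\cos t,\cos2t,\dots,\cos dt)$ on $\R$. The result crosses every hyperplane infinitely often. By compactness, an arc of finite length suffices for the class of all networks whose hyperplanes meet a given ball.
\end{remark}

\subsection{Bent Lines}

\subsubsection{The Number of Lines}
Consider $N\ge d$ parametrized lines $u_j+tv_j$, and let $K$ contain the coordinates of the $v_j$. The directions have \emph{full spark} if any $d$ of them are linearly independent.

\begin{defi}
An \emph{$\eps$-bending} of these lines is a curve system $\gamma_j(t)=u_j+tv_j+\phi_j(t)$, $t\in\R$, such that for every $j$,
\[
\sup_t\|\phi_j(t)\|_2\le\eps,\qquad \sup_t\|\phi_j'(t)\|_2\le\eps,\qquad \int_\R\|\phi_j''(t)\|_2\,dt\le\eps.
\]
\end{defi}

The series in \eqref{eq:random} and its derivatives are bounded by $\sqrt d\,e^{|t|}$. Taking $\rho$ small therefore gives generic $\eps$-bendings of any lines, for every $\eps>0$.

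\begin{theorem}\label{th:bent}
Take $2d$ lines in $\R^d$ whose directions have full spark. If $\eps$ is small enough, then $\Gamma$ determines $V$ for every generic $\eps$-bending. For $d\ge3$, any $\eps>0$ is allowed.
\end{theorem}

This is also proved in Section \ref{sec:main}.

\begin{theorem}\label{th:sharp}
Let $d\ge4$. There are $2d-1$ lines whose directions have full spark, and an $\eps>0$, with the following property. For every $\eps$-bending, some nonzero $f\in V$ with at most $(d+1)(2d+3)$ neurons vanishes on $\Gamma$, and each hyperplane of $\A(f)$ is crossed exactly $2d-1$ times.
\end{theorem}

This is proved in Section \ref{sec:sharp}.

\begin{remark}
Thus, for $d\ge4$, neither Theorem \ref{th:cross} nor Theorem \ref{th:bent} holds with $2d-1$ in place of $2d$. We do not settle sharpness for $d=2,3$, or whether fewer lines can work when they are specially placed.
\end{remark}

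\subsubsection{Measuring the Path Norm}
For $f$ as in \eqref{eq:red}, put $\|f\|=\sum_H|c_H|$. This is the least path norm $\sum_k|s_k|\|a_k\|_2$ of a network that equals $f$ up to an affine function; see \cite{OWSS} for its description through the Radon transform. The total jump in slope along $\gamma$ is
\[
J_\gamma(f)=\sum_{t\in T}\big|(f\circ\gamma)'(t+)-(f\circ\gamma)'(t-)\big|.
\]

\begin{theorem}\label{th:norm}
Let $0<\eta<1$ and $N\ge1600\,d/\eta^2$. There are $N$ parametrized lines and an $\eps>0$ such that every generic $\eps$-bending satisfies
\[
(1-\eta)\|f\|\le J_\gamma(f)\le(1+\eta)\|f\|\qquad\text{for all }f\in V.
\]
\end{theorem}

This is proved in Section \ref{sec:norm}.

\begin{remark}
For the unbent lines the best lower constant is $0$, by Theorem \ref{th:lines}. Yet the constant $1-\eta$ does not deteriorate as the bending shrinks. Note that $J_\gamma$ uses exact slopes, so the theorem is not an estimate for noisy function values.
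\end{remark}

\subsubsection{Finite Samples}

\begin{theorem}\label{th:finite}
Let $\gamma$ be a generic $\eps$-bending of $2d+1$ lines whose directions have full spark. Let $(t_i)_{i\ge1}$ be dense in $T$, and put $x_i=\gamma(t_i)$. Let $f$ be a network of width $m$ with all $s_ka_k\ne0$ and with $m$ distinct hyperplanes. Then there is an $n$ such that every network of width at most $m$ that agrees with $f$ at $x_1,\dots,x_n$ equals $f$ on $\R^d$.
\end{theorem}

This is proved in Section \ref{sec:finite}.

\begin{remark}
The hypothesis on $f$ is that of \cite[Theorem 2.3]{XX}, where the sample points are built from $f$. Here only their number depends on $f$. Knowing $m$, one can sample until a single function fits the data.
\end{remark}

\section{Proof of Theorem \ref{th:lines}}\label{sec:lines}

\begin{proof}[Proof of Theorem \ref{th:lines}]
Any $\lfloor d/2\rfloor$ lines lie in a hyperplane. Hence there are nonzero affine functions $h_1,\dots,h_k$ whose zero sets cover $X$. Rescale them so that the sums $h_S=\sum_{i\in S}h_i$, for $S\subseteq\{1,\dots,k\}$, are distinct. Choose an affine function $\ell$ such that the functions $\ell+h_S$ are nonconstant and pairwise nonproportional. This excludes only finitely many lines in the $(d+1)$-dimensional space of affine functions. Put
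\[
f=\sum_{\#S\text{ even}}\sigma(\ell+h_S),\qquad g=\sum_{\#S\text{ odd}}\sigma(\ell+h_S).
\]
Where $h_i=0$, the bijection $S\mapsto S\triangle\{i\}$ matches the terms of $f$ with those of $g$. So $f=g$ on $X$.

Add the same $m-2^{k-1}$ nonzero neurons, on new and distinct hyperplanes, to both networks. Then $\#\A(f)=\#\A(g)=m$, so both are irreducible. They differ because $\A(f)\ne\A(g)$.
\end{proof}

\section{Proof of Proposition \ref{prop:random}}\label{sec:random}

\begin{proof}[Proof of Proposition \ref{prop:random}]
If \eqref{eq:gen} fails, then $(\gamma(t_1),\dots,\gamma(t_n))$ lies in an algebraic set $Y\subseteq\R^{dn}$ that is defined over $K$ and has codimension greater than $n$. There are countably many pairs $(n,Y)$, so it suffices to treat one.

Condition on all $\xi_{j,r}$ with $r\ge n$, and collect the others in a vector $\xi\in\R^M$, where $M=Ndn$. Let $T^{(n)}$ be the manifold of $n$-tuples of distinct parameters, and define
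\[
\Phi:\R^M\times T^{(n)}\to\R^{dn},\qquad \Phi(\xi,t_1,\dots,t_n)=(\gamma(t_1),\dots,\gamma(t_n)).
\]
For fixed parameters, $\Phi$ is affine in $\xi$, and it is onto by Lagrange interpolation. So $\Phi$ is a submersion. The set $Y$ is a finite union of smooth manifolds of codimension greater than $n$. Hence $\Phi^{-1}(Y)$ is a finite union of manifolds of dimension less than $M$, and its projection to $\R^M$ has measure zero.
\end{proof}

\section{Proofs of Theorems \ref{th:cross} and \ref{th:bent}}\label{sec:main}

In this section $\gamma$ is generic. A \emph{flat} is an affine subspace. It is \emph{defined over} a field $L\subseteq\R$ if it is given by linear equations with coefficients in $L$. Intersections and affine hulls preserve this property. A point of a $q$-dimensional flat defined over $L$ has transcendence degree at most $q$ over $L$.

\begin{lem}\label{lem:arc}
No point has three preimages under $\gamma$, and no nonzero affine function vanishes on the image of an open interval.
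\end{lem}

\begin{proof}
Three parameters with the same image would give $d\ge3(d-1)$ in \eqref{eq:gen}, which is false. In particular, on any open interval $I$ some coordinate of $\gamma$ is nonconstant, and so takes infinitely many rational values.

Suppose that $\gamma(I)$ lies in a hyperplane $H$. Take $n$ parameters in $I$ at which that coordinate is rational. Each of their images lies in a $(d-2)$-dimensional flat defined over the field generated by the $d+1$ coefficients of $\ell_H$. Then \eqref{eq:gen} gives $(d-1)n\le d+1+(d-2)n$, which fails for $n>d+1$.
\end{proof}

The next lemma describes cancellation at a crossing. We allow discontinuous functions, which will be needed in Section \ref{sec:finite}.

\begin{lem}\label{lem:jump}
Let $\A$ be a finite set of hyperplanes, let $p_0$ and $p_H$ be affine functions, and suppose that
\begin{equation}\label{eq:gated}
G=p_0+\sum_{H\in\A}\mathbf 1_{\{\ell_H>0\}}\,p_H
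\end{equation}
vanishes on $\Gamma\setminus\bigcup\A$. Then for every $t\in T$ there are signs such that $\sum\pm p_H=0$, where the sum runs over the $H\in\A$ crossed at $t$.

In particular, if $f\in V$ vanishes on $\Gamma$ and $\gamma$ crosses a member of $\A(f)$ at $t$, then $\gamma(t)$ lies on at least three members of $\A(f)$.
\end{lem}

\begin{proof}
By analyticity and Lemma \ref{lem:arc}, the zeros of each $\ell_H\circ\gamma$ are isolated. So the indicators in \eqref{eq:gated} are constant along $\gamma$ on a short interval on each side of $t$. On each of these two arcs, \eqref{eq:gated} is an affine function that vanishes on the arc. Both functions are zero by Lemma \ref{lem:arc}, and their difference is the stated sum.

For the last assertion take $p_H=c_H\ell_H$. These functions are nonzero and pairwise nonproportional, so a vanishing nonempty signed sum has at least three terms.
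\end{proof}

We now bound the number of such coincidences. For a hyperplane $H$, let $D_H$ be the real span of the vectors in $K^d$ parallel to $H$, and put $e(H)=\dim D_H$. This quantity will compensate for the crossings lost when $H$ is parallel to some of the lines.

\begin{lem}\label{lem:inc}
Let $\A$ be a finite nonempty set of hyperplanes, and put $\deg t=\#\{H\in\A:\gamma(t)\in H\}$. Let $P\subseteq T$ be a finite set with $\deg t\ge2$ for all $t\in P$, and put $P_H=\{t\in P:\gamma(t)\in H\}$. Then
\[
\sum_{H\in\A}\#P_H\le2\sum_{H\in\A}\big(d-e(H)\big).
\]
\end{lem}

\begin{proof}
List $P$ as $t_1,\dots,t_n$ so that the degrees $\delta_i=\deg t_i$ are nonincreasing, and put $\delta_{n+1}=0$. The sum to be bounded is $I=\sum_i\delta_i$. Define
\[
x_i=\gamma(t_i),\qquad K_i=K(x_1,\dots,x_i),\qquad g_i=d-\td_{K_{i-1}}K_i,
\]
with $K_0=K$. By \eqref{eq:gen}, the partial sums $E_i=\sum_{l\le i}(g_l-1)$ are nonpositive. Summation by parts gives
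\begin{equation}\label{eq:abel}
\sum_i\delta_ig_i-I=\sum_i(\delta_i-\delta_{i+1})E_i\le0.
\end{equation}

For each incidence $x_i\in H$, put
\[
S_{i,H}=\aff\{x_l:l<i,\ x_l\in H\}+D_H.
\]
This set is empty or is a flat in $H$ defined over $K_{i-1}$. Call the incidence \emph{old} if $x_i\in S_{i,H}$, and \emph{new} otherwise. The first incidence of $H$ produces a flat of dimension $e(H)$, and each later new incidence raises the dimension by one. So $H$ has at most $d-e(H)$ new incidences.

Let $o_i\le\delta_i$ be the number of old incidences at index $i$. If $o_i\ge1$, then $x_i$ lies in a proper flat defined over $K_{i-1}$, so $g_i\ge1$. If $o_i\ge2$, then $x_i\in S_{i,H}\cap S_{i,H'}\subseteq H\cap H'$ for some $H\ne H'$, so $g_i\ge2$. Since $\delta_i\ge2$, in every case
\begin{equation}\label{eq:old}
o_i\le\tfrac12\delta_ig_i.
\end{equation}
Adding the new and old incidences and using \eqref{eq:abel}, we obtain
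\begin{equation}\label{eq:total}
I\le\sum_H(d-e(H))+\tfrac12\sum_i\delta_ig_i\le\sum_H(d-e(H))+\tfrac12I.
\end{equation}
This proves the lemma.
\end{proof}

Lemmas \ref{lem:jump} and \ref{lem:inc} already give Theorem \ref{th:cross} with $2d+1$ crossings. To reach $2d$ we examine the case of equality.

\begin{lem}\label{lem:eq}
In Lemma \ref{lem:inc}, suppose that $\deg t\ge3$ for all $t\in P$ and that $\#P_H\ge2d-e(H)$ for all $H\in\A$. Then $d=2$. Moreover, every $H\in\A$ has $e(H)=0$, and $P_H$ consists of four parameters, which $\gamma$ maps in pairs to two distinct points.
\end{lem}

\begin{proof}
Lemma \ref{lem:inc} forces $e(H)=0$ and $\#P_H=2d$ for all $H$. So equality holds throughout \eqref{eq:total}, and hence in \eqref{eq:abel} and \eqref{eq:old}. Every $H$ has exactly $d$ new and $d$ old incidences.

\textbf{Step 1: Free and bound indices.}
Since $\delta_i\ge3$, equality in \eqref{eq:old} rules out $o_i=1$. Two possibilities remain. Either $o_i=g_i=0$, and we call $i$ \emph{free}, or $o_i=\delta_i$ and $g_i=2$, and we call $i$ \emph{bound}. A \emph{free point} is a point $x_i$ with $i$ free. The coordinates of all the free points together are algebraically independent over $K$. Every $H\in\A$ contains exactly $d$ free points, and they span it.

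For a bound index $i$, let $F_i$ be the intersection of the members of $\A$ through $x_i$. It contains $\bigcap_{H\ni x_i}S_{i,H}$, which is a flat through $x_i$ defined over $K_{i-1}$. As $g_i=2$, this flat has dimension at least $d-2$. Therefore $\dim F_i=d-2$, and $F_i$ is the intersection of any two members of $\A$ through $x_i$.

\textbf{Step 2: Each $F_i$ contains $d-1$ free points.}
Take distinct $H_1,H_2,H_3\in\A$ through $x_i$. Some free point $w\in H_1$ lies outside $F_i$, and hence outside $H_2$ and $H_3$. So $F_i=H_2\cap H_3$ is defined over the field $L$ generated over $K$ by the free points other than $w$.

If a second free point $w'\in H_1$ lay outside $F_i$, then $H_1=\aff(F_i\cup\{w'\})$ would be defined over $L$. This is impossible, since $w\in H_1$ has transcendence degree $d$ over $L$. So the other $d-1$ free points of $H_1$ lie in $F_i$, and they span it.

\textbf{Step 3: The case $d\ge3$ is impossible.}
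Let $r$ be the last index with $\delta_r=\delta_1$. Equality in \eqref{eq:abel} gives $E_r=0$, so some $i\le r$ is bound. A free point in $F_i$ lies on all members of $\A$ through $x_i$. It lies on no others, because $\delta_i$ is the largest degree.

Fix $H\in\A$ through $x_i$, and let $l$ be any of the $d$ bound indices with $x_l\in H$. Both $F_l$ and $F_i$ contain $d-1$ of the $d$ free points of $H$. If $d\ge3$, they share one. Every member of $\A$ through $x_l$ contains this shared point, and so passes through $x_i$. Hence $F_l=F_i$.

Thus $F_i$ contains $x_l$ for $d$ bound indices $l$, besides the $d-1$ free points that span it. These points come from $2d-1$ distinct parameters, and their transcendence degree over $K$ is at most
\[
d(d-1)+d(d-2)=(d-1)(2d-1)-1.
\]
This contradicts \eqref{eq:gen}.

\textbf{Step 4: The case $d=2$.}
Here $F_i=\{x_i\}$. By Step 2, each of the two bound indices of $H$ has the same image as one of its two free indices. They use different free indices, since no point has three preimages.
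\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cross}]
Put $h=f-g$, so that $\A(h)\subseteq\A(f)\cup\A(g)$. Suppose that $\A(h)\ne\emptyset$. For each of its members choose $2d$ crossing parameters, or five in the exceptional planar case. Let $P$ be the set of all chosen parameters. By Lemma \ref{lem:jump}, each $t\in P$ has degree at least three with respect to $\A(h)$.

Lemma \ref{lem:eq} now says that $d=2$, that $\gamma$ is not injective, and that $\#P_H=4$. But in that case we chose five parameters for $H$. So $\A(h)=\emptyset$ and $h$ is affine. By Lemma \ref{lem:arc}, $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bent}]
First consider a generic bending of any $N\ge d$ lines with full spark directions. The $v_j$ parallel to a hyperplane $H$ are linearly independent and lie in $D_H$, so there are at most $e(H)$ of them. For every other $j$, the function $\ell_H\circ\gamma_j$ has opposite signs near $\pm\infty$. Therefore
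\begin{equation}\label{eq:count}
H\text{ is crossed by at least }N-e(H)\text{ of the curves }\gamma_j.
\end{equation}

Now let $N=2d$, and let $h\in V$ vanish on $\Gamma$. As before, it suffices to show that $\A(h)=\emptyset$. Suppose not. For each $H\in\A(h)$, choose one crossing parameter on each curve that crosses $H$, and let $P$ collect them. By Lemma \ref{lem:jump} and \eqref{eq:count}, Lemma \ref{lem:eq} applies. This is a contradiction if $d\ge3$.

Let $d=2$. Every difference quotient of $\gamma_j$ lies within $\eps$ of $v_j$. So for small $\eps$, two different curves have at most one common point. By Lemma \ref{lem:eq} and \eqref{eq:count}, each $P_H$ consists of one parameter from each of the four curves. Thus, for $t\in P$, the point $\gamma(t)$ lies on exactly two of the curves. Any $H\in\A(h)$ through it must be the line joining it to the common point of the other two. This gives $\deg t=1$, a contradiction.
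\end{proof}

\section{Proof of Theorem \ref{th:sharp}}\label{sec:sharp}

We use the following case of Sottile's theorem, stated in projectively dual form.

\begin{theorem}[{\cite[Theorem C and Corollary 3.3]{Sottile}}]\label{th:sottile}
There is a nonempty open set of $(2d-2)$-tuples of real lines $L_j$ in $\mathbb P^d$ with the following property. In the Grassmannian of flats $F$ of codimension two, the hypersurfaces $\{F:F\cap L_j\ne\emptyset\}$ meet transversally in $\frac1d\binom{2d-2}{d-1}$ points, all of them real.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
\textbf{Step 1: Choice of the lines.}
For $d\ge4$ the number in Theorem \ref{th:sottile} is at least $d+1$. Take lines $L_1,\dots,L_{2d-2}$ as in that theorem, and $d+1$ of the resulting flats $F_0,\dots,F_d$. A flat containing $L_j$ is a singular point of the $j$th hypersurface. By transversality, each $F_i\cap L_j$ is therefore a single point.

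Choose the hyperplane at infinity to avoid these points. All these conditions are open, so we may assume that the affine lines $L_j=\{u_j+tv_j\}$ have full spark directions. No $v_j$ is parallel to any $F_i$.

Exactly one hyperplane through $F_i$ is parallel to $v_j$, and at most one hyperplane contains two given flats $F_i\ne F_{i'}$. Choose $u_0$ outside all these hyperplanes. Then the hyperplanes $H_i=\aff(F_i\cup\{u_0\})$ are distinct and parallel to no $v_j$. Choose $v_0$ parallel to no $H_i$, keeping full spark, and add the line $u_0+tv_0$. Orient $\ell_{H_i}$ so that $\inner{a_{H_i},v_0}>0$.

\textbf{Step 2: The flats survive a small bending.}
Fix $i$. Parametrize the flats near $F_i$ as $\{p_z=q_z=0\}$, for $z$ near $0$ in $\R^{2d-2}$. Here $p_z,q_z$ are affine functions that depend smoothly on $z$ and are nonconstant on each $L_j$. For small $\eps$, the functions $p_z\circ\gamma_j$ and $q_z\circ\gamma_j$ each have a unique zero. Let $\Psi_j(z)$ be the difference of these zeros, for $1\le j\le2d-2$. The flat meets $\gamma_j$ exactly when $\Psi_j(z)=0$.

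For the straight lines, $\Psi_j$ is a nonvanishing multiple of the Pl\"ucker equation of the $j$th hypersurface. So $\Psi(0)=0$ and $D\Psi(0)$ is invertible. An $\eps$-bending changes the continuous map $\Psi$ by $O(\eps)$, uniformly near $0$. By invariance of the Brouwer degree, it still has a zero near $0$. We obtain flats $F_i'$ that meet each of $\gamma_1,\dots,\gamma_{2d-2}$ and tend to $F_i$ as $\eps\to0$, uniformly over all $\eps$-bendings.

\textbf{Step 3: Construction of the network.}
For $|t|\le\eps$, let $\ell_{i,t}$ be the normalized affine function near $\ell_{H_i}$ that vanishes on $F_i'$ and at $\gamma_0(t)$. For small $\eps$, every $\ell_{i,t}\circ\gamma_j$ is strictly monotone, in a direction independent of $t$, and has exactly one zero. It is increasing for $j=0$. The hyperplanes $\{\ell_{i,t}=0\}$ are all distinct: different $t$ give different crossings with $\gamma_0$, and the $H_i$ are distinct.

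The $d+1$ functions $\ell_{0,t},\dots,\ell_{d,t}$ vanish at a common point. So there is a nontrivial relation $\sum_ic_{i,t}\ell_{i,t}=0$. At $\gamma_0(s)$ all these functions have the sign of $s-t$. Hence
\[
f_t=\sum_{i=0}^dc_{i,t}\,\sigma(\ell_{i,t})
\]
vanishes on $\gamma_0$.

Take a set $Q$ of $2d+3$ values of $t$. For fixed $i$, the functions $\ell_{i,t}$ lie in the two-dimensional space of affine functions vanishing on $F_i'$. So the conditions
\begin{equation}\label{eq:pencil}
\sum_{t\in Q}\lambda_tc_{i,t}\ell_{i,t}=0,\qquad i=0,\dots,d,
\end{equation}
amount to $2d+2$ linear equations, and they have a nonzero solution $(\lambda_t)$. Put $f=\sum_{t\in Q}\lambda_tf_t$. Then $f$ vanishes on $\gamma_0$, and $f\ne0$ because its hyperplanes are distinct.

For $j\ge1$, the zero of $\ell_{i,t}\circ\gamma_j$ is the parameter where $\gamma_j$ meets $F_i'$. So the sign of $\ell_{i,t}(\gamma_j(s))$ does not depend on $t$. By \eqref{eq:pencil}, the terms of $f$ with a given $i$ sum to zero on $\gamma_j$. Thus $f$ vanishes on $\Gamma$, and each of its hyperplanes is crossed once by each of the $2d-1$ curves.
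\end{proof}

\section{Proof of Theorem \ref{th:norm}}\label{sec:norm}

Let $\gamma$ be a generic $\eps$-bending. For $t\in\gamma^{-1}(H)$, put $w(H,t)=|\inner{a_H,\gamma'(t)}|$. Let $W_j(H)$ be the sum of these weights over the $j$th curve, and put $W(H)=\sum_jW_j(H)$. Let $W^*(H)$ be the supremum of their sums over sets of at most $2d$ parameters.

\begin{lem}\label{lem:weight}
We have $|\inner{a_H,v_j}|-\eps\le W_j(H)\le|\inner{a_H,v_j}|+2\eps$.
\end{lem}

\begin{proof}
Put $y=\ell_H\circ\gamma_j$ and $\alpha=\inner{a_H,v_j}$, so that $|y'-\alpha|\le\eps$. The lower bound is trivial if $|\alpha|\le\eps$. Otherwise $y$ has a zero, and there $|y'|\ge|\alpha|-\eps$.

For the upper bound, take zeros $t_1<\dots<t_r$ of $y$. By Rolle's theorem, $|y'(t_i)|\le\int_{t_{i-1}}^{t_i}|y''|$ for $i\ge2$. Hence $\sum_i|y'(t_i)|\le|y'(t_1)|+\eps\le|\alpha|+2\eps$.
\end{proof}

\begin{lem}\label{lem:peel}
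Every $f$ of the form \eqref{eq:red} satisfies
\[
\sum_H|c_H|\big(W(H)-2W^*(H)\big)\le J_\gamma(f)\le\sum_H|c_H|\,W(H).
\]
\end{lem}

\begin{proof}
The jump of $(f\circ\gamma)'$ at $t$ is $\sum_{H\ni\gamma(t)}c_Hw(H,t)$. This gives the upper bound.

For the lower bound we use induction on $\#\A(f)$, the empty case being trivial. Let $P$ be the set of all parameters of degree at least two with respect to $\A(f)$. Lemma \ref{lem:inc} bounds the size of its finite subsets, so $P$ is finite. The same lemma then gives an $H\in\A(f)$ with $\#P_H\le2d$.

Put $f_1=f-c_H\sigma(\ell_H)$. At $t\in\gamma^{-1}(H)\setminus P_H$, the slope of $f_1$ does not jump, while that of $f$ jumps by $c_Hw(H,t)$. At $t\in P_H$ the two jumps differ by $c_Hw(H,t)$. Elsewhere they are equal. Therefore
\[
J_\gamma(f)\ge J_\gamma(f_1)+|c_H|\Big(W(H)-2\sum_{t\in P_H}w(H,t)\Big).
\]
The last sum is at most $W^*(H)$, which completes the induction.
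\end{proof}

\begin{proof}[Proof of Theorem \ref{th:norm}]
Let $Z$ be an $N\times d$ standard Gaussian matrix with rows $z_j$, and put $\mu=\sqrt{2/\pi}$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} each cost a factor of two, and give
\[
\mathbb E\sup_{\|a\|_2=1}\Big|\sum_j|\inner{a,z_j}|-\mu N\Big|\le4\,\mathbb E\Big\|\sum_jz_j\Big\|_2\le4\sqrt{Nd}.
\]
The operator norm satisfies $\mathbb E\|Z\|\le\sqrt N+\sqrt d\le2\sqrt N$ \cite[Theorem 7.3.1]{Ver}. By Markov's inequality, there is a $Z$ for which both quantities are at most three times these bounds.

Put $u_j=0$, $v_j=z_j/(\mu N)$ and $\theta=\sqrt{d/N}\le\eta/40$. For every unit vector $a$,
\[
\Big|\sum_j|\inner{a,v_j}|-1\Big|\le16\theta,\qquad \sqrt{2d}\,\Big(\sum_j\inner{a,v_j}^2\Big)^{1/2}\le11\theta.
\]
Any $2d$ parameters lie on at most $2d$ curves. So Lemma \ref{lem:weight} and the Cauchy--Schwarz inequality give
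\[
|W(H)-1|\le16\theta+2N\eps,\qquad W^*(H)\le11\theta+4d\eps.
\]
Choose $\eps$ with $(2N+8d)\eps\le\eta/20$. Then $W(H)\le1+\eta$ and $W(H)-2W^*(H)\ge1-\eta$ for every $H$. Lemma \ref{lem:peel} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:finite}}\label{sec:finite}

Networks of bounded width can converge to discontinuous functions, so we first prove uniqueness for functions of the form \eqref{eq:gated}. This is where the extra line is used.

\begin{lem}\label{lem:gated}
Let $\gamma$ be as in Theorem \ref{th:finite}. If a function $G$ of the form \eqref{eq:gated} vanishes on $\Gamma\setminus\bigcup\A$, then $p_0=0$ and $p_H=0$ for all $H\in\A$.
\end{lem}

\begin{proof}
Suppose that $\A'=\{H\in\A:p_H\ne0\}$ is nonempty. By Lemma \ref{lem:jump}, every crossing of a member of $\A'$ has degree at least two with respect to $\A'$. By \eqref{eq:count}, each $H\in\A'$ has at least $2d+1-e(H)$ crossings. This contradicts Lemma \ref{lem:inc}. So every $p_H$ vanishes, and then $p_0=0$ by Lemma \ref{lem:arc}.
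\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Suppose that for every $n$ there is a function
\[
f_n=c_n+\sum_{k=1}^ms_{k,n}\,\sigma(\ell_{k,n})\ne f
\]
that agrees with $f$ at $x_1,\dots,x_n$. We allow $s_{k,n}=0$, and normalize the coefficient vector of each affine function $\ell_{k,n}$ to unit length in $\R^{d+1}$. Along a subsequence, $\ell_{k,n}\to h_k$ for every $k$. The limits $h_k$ are nonzero affine functions, possibly constant.

Let $\A$ consist of $\A(f)$ and the zero sets of the nonconstant $h_k$. The complement of $\bigcup\A$ has finitely many components, which we call cells. In each cell that meets $\Gamma$, select $d+1$ affinely independent points of the sequence $(x_i)$. This is possible by density and Lemma \ref{lem:arc}.

Fix $n$ in the subsequence so large that all selected points are among $x_1,\dots,x_n$, and that $\ell_{k,n}$ and $h_k$ have the same sign at each of them. The function
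\[
G=c_n+\sum_{k=1}^m\mathbf 1_{\{h_k>0\}}\,s_{k,n}\ell_{k,n}-f
\]
is affine on each cell and vanishes at the selected points. So it vanishes on $\Gamma\setminus\bigcup\A$. Off $\bigcup\A$ it has the form \eqref{eq:gated}, so Lemma \ref{lem:gated} applies. It shows that $G=0$ on every cell and that, for $H\in\A(f)$,
\[
\sum_{k:\ \{h_k=0\}=H}\pm s_{k,n}\ell_{k,n}=c_H\ell_H\ne0.
\]

There are $m$ such hyperplanes and $m$ indices $k$. Hence each of these sums has exactly one term, and every $k$ occurs. It follows that $\ell_{k,n}$ is proportional to $h_k$. By the normalization and the agreement of signs, $\ell_{k,n}=h_k$. Then $G=f_n-f$, so $f_n=f$ on every cell, and on $\R^d$ by continuity. This is a contradiction.
\end{proof}

\end{document}
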